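# Habituation Memories With Scattered Gains Escape the Müntz Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stiles, Sandberg, and Ghosh showed that the set of all habituation units is a complete memory. This paper asks how much of that set is needed. Call a bank of units universal if finitely many of its members, followed by a continuous memoryless stage, can approximate any continuous, causal, time-invariant, approximately-finite-memory map on $[0,1]$-valued inputs, for all time and with no input window. Linear units can be universal only if their decay rates have a divergent sum (the Müntz condition). We show that habituation units are not bound by this condition. For every $p>0$, units with recovery rates $k^{-p}$ and independent gains, uniform on a compact interval in $(0,1)$, are almost surely universal. There is even a universal bank whose rates are summable to every positive power. We also classify all banks whose rate–gain pairs lie on a line. Either two inputs of length at most three are confused, or any $T$ units determine $T$ input samples and the Müntz condition is necessary and sufficient for universality. Finally, a bank with finitely many recovery rates is never universal, whatever its gains.**

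***Index Terms*—Approximation theory, bilinear systems, complete memory, dynamic synapses, habituation, Müntz condition, universal approximators.**

## I. Introduction

Much of the approximation theory of dynamic systems concerns structures in which a bank of simple filters feeds a memoryless network [1], [2]. Stiles, Sandberg, and Ghosh [3] isolated the property that such a bank needs and called a bank with that property a *complete memory*. Their principal nonlinear example is the habituation unit [4],

$$b(t)=b(t-1)+\alpha\tau\,(1-b(t-1))-\tau\, b(t-1)\,x(t),\qquad b(-1)=1, \tag{1}$$

where $\alpha,\tau>0$ and $\alpha\tau+\tau<1$. The input depletes the state with *gain* $\tau$, and the state returns to one at the *recovery rate* $\rho=\alpha\tau$.

The completeness proof in [3] has the whole parameter range at its disposal. It lets $\rho$ tend to one, so the units it selects have almost no memory. In addition, the all-time approximation theorem of [3] places a sliding window in front of the units, and that window is itself a memory.

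Here we ask *which banks of habituation units suffice when the window is removed, and how slow their units can be.* For linear units the answer is classical: the decay rates must have a divergent sum. Since (1), linearized at rest, is a linear unit with decay rate $\rho$, one might expect the same answer.

That expectation is correct when all units have the same gain, and wrong when the gains are scattered. Take one unit for each rate $k^{-p}$. With equal gains, the bank is universal exactly when $p\le1$. With independent uniform gains, it is almost surely universal for every $p>0$. Consequently, a finite habituation bank with arbitrarily small total recovery rate can reproduce its current input to any accuracy. On the same task, a linear memory with the same rates does barely better than a constant output.

Section II reviews earlier results. Section III states the theorems and derives their corollaries, and Section IV gives linear and nonlinear examples. Section V describes what remains open. The longer proofs are collected in the Appendix.

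## II. Two-Stage Networks With Restricted Parameters

Boyd and Chua [1] and Sandberg [2] established the approximation power of linear filters followed by a static nonlinearity. When the poles $\lambda_k$ are prescribed, the governing condition is $\sum(1-|\lambda_k|)=\infty$. This is the discrete-time form of the Müntz–Szász condition [5], and it is familiar in system identification [6].

The closest work on nonlinear units is that of Maass and Sontag [7]. They characterized the continuous-time filters that can be approximated with dynamic synapses, including depressing synapses related to (1). Later approximation theorems cover state-affine reservoirs [8], selective state-space models [9], and scale-space memories [10]. These results draw their units from continuous parameter ranges. We know of no earlier result that decides whether a bank of units (1) with summable rates can be universal.

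Input gating need not improve on linear theory. For a Gaussian forecasting problem with a linear target and a state-affine readout, Song [11] finds that gated recurrences need the same order of states as linear ones.

On a finite horizon $T$, any $T$ linear units with distinct poles store the input without loss [12]. For analytic nonlinear families, Sontag's theorem [13] supplies $2T+1$ generically chosen measurements. Theorem 2 identifies the lines of habituation units on which every choice of $T$ units works.

Our main estimate is of Littlewood type. Borwein, Erdélyi, and Kós [14] showed that a nonzero power series with bounded coefficients reaches the size $e^{-C/\delta}$ on $[1-\delta,1]$. Theorem 1 shows that the difference of two habituation responses, as a function of both parameters, reaches the size $\exp(-\delta^{-\epsilon})$ for every $\epsilon>0$ once $\delta$ is small. The proof uses the classical device, associated with Descartes' rule of signs, of testing a sequence against a function with the same sign changes.

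## III. Habituation Memory Theorems

Let $X$ be the set of inputs $x:Z_+\to[0,1]$. As in [3], we consider the class $\mathcal F$ of maps $f$ from $X$ to real sequences that are causal, are continuous in the supremum norm, commute with zero-padded delays, and have approximately finite memory. The last condition means that for each $\epsilon>0$ there is a $k$ such that, for all $x$ and $t$, zeroing the input before time $t-k$ changes $(fx)(t)$ by less than $\epsilon$.

Put $a=1-\rho$. We identify the unit (1) with a point of the triangle

$$\Omega=\{(a,\tau):0<\tau<a<1\}.$$

A *bank* is a nonempty subset of $\Omega$.

*Definition 1:* A bank $S$ is *universal* if, for every $f\in\mathcal F$ and $\epsilon>0$, there are units $b^1,\dots,b^m$ in $S$ and a continuous $g:\mathbb R^m\to\mathbb R$ such that

$$|(fx)(t)-g(b^1(t),\dots,b^m(t))|<\epsilon\qquad\text{for all }x\in X,\ t\in Z_+ .$$

Let $H=[0,1]^{\mathbb N}$, with the compact product topology. Its elements are called *histories*. The history of $x$ at time $t$ is $u=(x(t),x(t-1),\dots,x(0),0,\dots)$. A history has *length at most $T$* if $u_j=0$ for $j>T$. The histories of finite length form a dense subset $H_0$. We write $\sigma u=(u_2,u_3,\dots)$ and define

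$$\Pi_j^u=\prod_{i=1}^j(a-\tau u_i),\qquad b_u=(1-a)\sum_{j\ge0}\Pi_j^u,\qquad D_u=\sum_{j\ge1}u_j\Pi^u_{j-1}. \tag{2}$$

For complex $(a,\tau)$, put $r=\max(|a|,|a-\tau|)$. Then $|\Pi_j^u|\le r^j$. Hence $b_u$ and $D_u$ are analytic on the convex set $\{r<1\}\supset\Omega$, depend continuously on $u\in H$, and satisfy

$$|b_u|\le\frac{|1-a|}{1-r},\qquad |D_u|\le\frac1{1-r}. \tag{3}$$

Directly from (2),

$$b_u=1-a+(a-\tau u_1)b_{\sigma u},\qquad D_u=u_1+(a-\tau u_1)D_{\sigma u},\qquad b_u=1-\tau D_u. \tag{4}$$

The last identity follows by summing $\Pi^u_{j-1}-\Pi^u_j=(1-a+\tau u_j)\Pi^u_{j-1}$. The first shows that $b_u$ is the output of (1) when the history is $u\in H_0$. If $u$ and $v$ share their first $k$ entries, then

$$b_u-b_v=\Pi^u_k\,(b_{\sigma^ku}-b_{\sigma^kv}), \tag{5}$$

and the same holds for $D$. Note that $0<\Pi_k^u\le1$ on $\Omega$.

A bank *separates* a set of histories if, for any distinct $u,v$ in that set, $b_u\ne b_v$ at some point of the bank. Three of the four requirements for a complete memory concern individual units and were verified in [3, Theorem 2]. The remaining one says that *a bank is a complete memory exactly when it separates $H_0$.* Universality is described by the standard argument of [1].

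*Proposition 1:* A bank is universal if and only if it separates $H$.

*Proof:* Let $f\in\mathcal F$. By causality and time invariance, $(fx)(t)=\phi(u)$ for some function $\phi$ of the history $u\in H_0$. The functions $u\mapsto\phi(u_1,\dots,u_k,0,\dots)$ are continuous on $H$. By approximately finite memory, they converge uniformly to $\phi$ on $H_0$. Thus $\phi$ extends continuously to $H$. If the bank separates $H$, the Stone–Weierstrass theorem gives a polynomial $g$ as in Definition 1.

Conversely, suppose that $u_j\ne v_j$ and that the bank does not separate $u$ from $v$. An error bound valid on $H_0$ extends to $H$ by continuity. The delay by $j-1$ steps therefore cannot be approximated with error less than $|u_j-v_j|/2$. ∎

The first theorem bounds from below the sensitivity of slow units. Throughout, $I\subset(0,1)$ is a compact interval of positive length.

*Theorem 1:* Let $u\ne v$ belong to $H$, and let $\epsilon>0$. There is a $\delta_0=\delta_0(u,v,I,\epsilon)>0$ such that, for $0<\delta<\delta_0$,

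$$M(\delta):=\max_{\delta\le1-a\le2\delta,\ \tau\in I}|b_u(a,\tau)-b_v(a,\tau)|\ \ge\ \exp(-\delta^{-\epsilon}). \tag{6}$$

The proof, which is in the Appendix, continues the gain analytically to a value at which an almost largest input entry resets the unit. At that value the terms in (2) shrink by a large factor whenever they change sign, and this limits their cancellation.

*Definition 2:* A bank is *scattered* if there are an interval $I$, a number $\kappa>0$, and arbitrarily small $\delta>0$ with the following property. Every point of the box $[1,2]\times I$ is within $\delta^\kappa$, in each coordinate, of a point $((1-a)/\delta,\tau)$ of that box with $(a,\tau)$ in the bank.

*Corollary 1:* Every scattered bank is universal.

*Proof:* Suppose that $u\neq v$ and that $b_u=b_v$ on the bank. For small $\delta$ as in Definition 2, put $\phi(y,\tau)=(b_u-b_v)(1-\delta y,\tau)$. Let $\Delta$ be a closed disk whose real diameter lies in $(0,1)$, has the same midpoint as $I$, and is longer than $I$.

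On the bidisk $|y-3/2|\le1$, $\tau\in\Delta$, we have $|1-a|\le5\delta/2$ and $|a|\le1-\delta/2$. Since $\max_\Delta|1-\tau|<1$, we also have $|a-\tau|\le1-\delta/2$ for small $\delta$. By (3), $|\phi|\le10$ on this bidisk.

Let $\|\cdot\|$ be the maximum norm on $[1,2]\times I$. By Cauchy's estimates, the Taylor polynomial $P_n$ of $\phi$ about the center, of degree $n$ in each variable, satisfies $\|\phi-P_n\|\le C\theta^n$. Here $C$ and $\theta<1$ do not depend on $\delta$.

Markov's inequality [5] states that a polynomial $P$ of degree $n$ on an interval of length $l$ satisfies $\max|P'|\le(2n^2/l)\max|P|$. Since $\phi$ vanishes at the rescaled points of the bank, this gives

$$\|P_n\|\le C\theta^n+C'n^2\delta^\kappa\|P_n\|.$$

Take $n=\lfloor\delta^{-\kappa/3}\rfloor$. For small $\delta$ we obtain $M(\delta)=\|\phi\|\le3C\theta^n$, which contradicts (6) with $\epsilon=\kappa/4$. Proposition 1 completes the proof. ∎

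Because $\kappa$ may be arbitrarily small, a scattered bank can be very sparse.

*Corollary 2:* Let $p>0$, and let $k_0$ satisfy $k_0^{-p}+\max I<1$. Let the gains $\tau_k$ be independent and uniformly distributed on $I$. Then the bank $\{(1-k^{-p},\tau_k):k\ge k_0\}$ is almost surely universal.

*Proof:* Put $\delta=n^{-3p}$ and divide $[1,2]\times I$ into $n\times n$ equal cells. For some $c>0$ and all large $n$, each column contains at least $cn^2$ of the points $(k^{-p}/\delta,\tau_k)$. The probability that some cell is empty is at most $n^2(1-1/n)^{cn^2}\le n^2e^{-cn}$. By the Borel–Cantelli lemma, the bank is almost surely scattered with $\kappa=1/(3p)$. ∎

*Corollary 3:* There is a universal bank for which $\sum\rho^{\,s}<\infty$ for every $s>0$, the sum being over all its units.

*Proof:* Corollary 2, with $p=2n$ and $k_0$ large, gives a bank $S_n$ that separates $H$ and has $\sum\rho^{1/n}<2^{-n}$. The pairs $(u,v)$ with $\max_{j\le n}|u_j-v_j|\ge1/n$ form a compact set, and each unit separates an open set of pairs. A finite subset $S_n'\subset S_n$ therefore separates all these pairs. The union of the $S_n'$ separates $H$. The summability follows because $\rho^s\le\rho^{1/n}$ for $n\ge1/s$. ∎

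We next show that these conclusions fail when the two parameters are linearly related.

*Definition 3:* A line that meets $\Omega$ is *faithful* if it has an equation

$$\tau=\beta_0+\beta_1a\qquad\text{with}\qquad|\beta_0|\le\min(1,\,1-\beta_1). \tag{7}$$

*Theorem 2:* Let the bank $S$ lie on a line $\ell$.

1. If $\ell$ is not faithful, there are two distinct histories of length at most three that no unit of $\ell\cap\Omega$ separates.
2. If $\ell$ is faithful, then $S$ separates the histories of length at most $T$ if and only if it has at least $T$ units. In particular, $S$ is a complete memory if and only if it is infinite.
3. If $\ell$ is faithful, then $S$ is universal if and only if $\sum_{S}\rho=\infty$.

Diversity of gains also cannot replace diversity of rates altogether.

*Theorem 3:* A bank with only finitely many distinct recovery rates is not universal, even if it contains every admissible gain at each of those rates.

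Both theorems are proved in the Appendix. Taken together, the results say that infinitely many rates are always required. On a line their sum must diverge, while with suitably scattered gains every positive power of them can be summable.

## IV. Examples

### A. Linear Memories

For comparison, we record the classical obstruction in the present setting. It allows coupled states and complex or repeated poles.

*Proposition 2:* Let $z(t)=Az(t-1)+Bx(t)$ with $z(-1)=0$, where $A$ and $B$ are real and the eigenvalues $\lambda_1,\dots,\lambda_m$ of $A$ have modulus less than one. For every continuous $g$,

$$\sup_{x\in X,\ t\in Z_+}|x(t)-g(z(t))|\ \ge\ \frac{|\det A|}2\ \ge\ \frac12\Big(1-\sum_k(1-|\lambda_k|)\Big).$$

*Proof:* Write $\prod_k(\lambda_k-w)/(1-\bar\lambda_kw)=\sum_{j\ge1}h_jw^{j-1}$. The $h_j$ are real, $|h_j|\le1$, and $h_1=\det A$. By the Cayley–Hamilton theorem, $\sum h_jA^{j-1}B=0$. The positive and negative parts of $h$ are thus histories with the same state, and their first entries differ by $|\det A|$. Now argue as in Proposition 1. ∎

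A linear memory with total decay rate below $\eta$ therefore has error at least $(1-\eta)/2$ on the identity map. A constant output achieves error $1/2$. By Corollary 2 with $p=2$ and $k_0$ large, finite habituation banks with total recovery rate below $\eta$ approximate every member of $\mathcal F$ arbitrarily well.

### B. Habituation Memories With One Parameter Fixed

*Fixed $\tau$:* Here $\beta_1=0$, and the line is always faithful. The bank $\{(1-k^{-p},\tau):k\ge k_0\}$ is a complete memory for every $p>0$, but it is universal only for $p\le1$. Thus the window in [3, Corollary 3] cannot be removed, even for complete memories made of habituation units.

*Fixed $\alpha$:* The line $\tau=(1-a)/\alpha$ is faithful exactly when $\alpha\ge1$. For $\alpha<1$, the histories $(0,1,0,\dots)$ and $(1-\alpha,\alpha,0,\dots)$ both give $D=1-\alpha\tau$, whatever the gain.

*Fixed $\rho$:* This line is never faithful. The histories $(0,1,0,\dots)$ and $(a,0,\dots)$ both give $D=a$.

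## V. Discussion

One motivation for complete memories in [3] was the expectation that nonlinear encoders can avoid limitations of linear ones. Corollaries 1–3 and Proposition 2 establish such a separation for habituation units. A driven unit does forget faster than a resting one, but this alone does not explain the result. The same is true of units with equal gains, and those still obey the Müntz condition.

The universality results concern exact arithmetic and give no bound on network size or noise tolerance. In particular, the threshold $\delta_0$ in Theorem 1 depends on the pair of histories.

Our classification is complete only for collinear banks. We do not know whether random gains make geometrically decreasing rates universal, or whether finitely many distinct gains can escape the Müntz condition. Theorem 3 uses infinite histories, so it also leaves open whether finitely many rates can yield a complete memory.

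## Appendix

We use two standard facts about bounded analytic functions.

* *Blaschke's theorem* [15]. The zeros $w_k$ of a nonzero bounded analytic function on the unit disk satisfy $\sum(1-|w_k|)<\infty$. Conversely, if $0<w_k<1$ and this sum is finite, then $\prod(w_k-w)/(1-w_kw)$ is a nonzero analytic function on the disk, bounded by one.
* *The two-constants theorem* [16]. Given an open disk, a compact interval $J$ of positive length in it, and a point $s_0$ in it, there is an $\omega\in(0,1]$ such that $|\psi(s_0)|\le(\max_J|\psi|)^\omega$ for every $\psi$ that is analytic and bounded by one on the disk.

### Proof of Theorem 1

For a real sequence $(c_j)_{j\ge0}$, let $\nu(j)$ be the number of sign changes in $c_0,\dots,c_j$, with zeros ignored.

*Lemma 1:* Let $0<\epsilon<1$, $q=4/\epsilon$, and $\gamma=e^{-2q-1}$. Suppose that the $c_j$ are not all zero and that $|c_j|\le C\gamma^{\nu(j)}$ for all $j$. Then $F(a)=\sum c_ja^j$ satisfies

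$$\max_{\delta\le1-a\le2\delta}|F(a)|\ge\exp(-\delta^{-\epsilon})$$

for all sufficiently small $\delta$.

*Proof:* We prove the stronger bound $\exp(-O(\delta^{-\epsilon/2}\log(1/\delta)))$. We may therefore divide $F$ by its first nonzero term and assume $c_0=1$. Fix an integer $n_0\ge1$ with $Ce^{2q}\sum_{m\ge n_0}e^{-m}\le1/4$.

Put $L=\lceil\delta^{-2}\rceil$. Let $t_1<\dots<t_N$ be the indices below $L$ at which $\nu$ increases. Set $t_0=1$, and set $t_l=L$ for $l>N$. The averages

$$Y_n=\frac1n\sum_{l=0}^{n-1}\log t_l$$

are nondecreasing and lie in $[0,\log L]$. Choose $n\ge n_0$ to maximize $Y_n-q\log n$. Comparison with $n_0$ gives

$$n\le n_0L^{1/q}=O(\delta^{-\epsilon/2}). \tag{8}$$

For $k\ge n$, monotonicity gives $Y_{2k}\ge(Y_n+\log t_k)/2$. The choice of $n$ gives $Y_{2k}-Y_n\le q\log(2k/n)\le qk/n$. Hence

$$\prod_{l=0}^{n-1}\frac{t_k}{t_l}=e^{n(\log t_k-Y_n)}\le e^{2qk}\qquad(k\ge n). \tag{9}$$

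With $\theta=1-\delta^2$, define

$$P(j)=\prod_{l=1}^{n-1}\frac{\theta^j-\theta^{t_l}}{1-\theta^{t_l}},\qquad \Sigma=\sum_{j\ge0}c_jP(j)(1-\delta)^j.$$

For $j\ge t_l$, the $l$th factor of $P(j)$ has modulus at most $(1-\theta^j)/(1-\theta^{t_l})$. By concavity of $y\mapsto1-\theta^y$, this is at most $j/t_l$. We split $\Sigma$ into three parts.

For $j<t_n$, the sign changes of $P$ match those of $(c_j)$, so $c_jP(j)\ge0$. Since $c_0P(0)=1$, these terms sum to at least one.

For $n\le m\le N$, the block $t_m\le j<t_{m+1}$ has at most $t_{m+1}/t_0$ terms, and $\nu(j)=m$ on it. By (9), its contribution has modulus at most

$$C\gamma^m\prod_{l=0}^{n-1}\frac{t_{m+1}}{t_l}\le C\gamma^me^{2q(m+1)}=Ce^{2q}e^{-m}.$$

These blocks cover $t_n\le j<L$ and together contribute at most $1/4$ in modulus.

For $j\ge L$ and small $\delta$, (8) gives $|P(j)|\le j^n\le e^{\delta j/2}$. These terms contribute at most $C\sum_{j\ge L}e^{-\delta j/2}\le1/4$ in modulus.

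Thus $\Sigma\ge1/2$. Expanding the product gives $P(j)=\sum_{i<n}w_i\theta^{ij}$ with $\sum|w_i|\le(2\delta^{-2})^n$, so

$$\Sigma=\sum_{i<n}w_iF\big((1-\delta)\theta^i\big).$$

For small $\delta$ we have $n\le1/\delta$, and all these arguments lie in $[1-2\delta,1-\delta]$. At one of them $|F|\ge\frac12(\delta^2/2)^n$. The lemma follows from (8). ∎

To prove the theorem, it suffices to show that $M(\delta)\ge\exp(-O(\delta^{-\epsilon}))$ for each $\epsilon\in(0,1)$. For small $\delta$, the factor $\Pi_k^u$ in (5) is bounded below by a positive constant on the region in (6). We may therefore assume $u_1\ne v_1$.

Let $\gamma$ be as in Lemma 1, and let $h=\sup_j\max(u_j,v_j)>0$. Choose an entry $\xi>h/(1+\gamma)$ of one of the two histories. By symmetry, assume $\xi=u_t$. Define

$$c_j(s)=\prod_{i=1}^j(1-su_i)-\prod_{i=1}^j(1-sv_i),\qquad c_j=c_j(1/\xi).$$

Then $c_1\ne0$, and at $s=1/\xi$ every factor lies in $[-\gamma,1]$.

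For $j\ge t$, the first product vanishes at $s=1/\xi$. Each sign change of $(c_j)$ after index $t$ is therefore caused by a negative factor of the second product, and that factor has modulus at most $\gamma$. Since $\nu(t)\le t$ and $|c_j|\le2$, we have $|c_j|\le2\gamma^{\nu(j)-t}$ for all $j$. Lemma 1 gives a point $a_\delta\in[1-2\delta,1-\delta]$ with $|\sum c_ja_\delta^j|\ge\exp(-\delta^{-\epsilon})$.

Now put

$$\psi(s)=\frac{1-a_\delta}2\sum_{j\ge0}c_j(s)a_\delta^j.$$

On the disk $|1-hs|<1$, all factors $1-su_i$ and $1-sv_i$ have modulus at most one, by convexity. Hence $\psi$ is analytic and bounded by one there. This disk contains both $1/\xi$ and $(0,1)$.

Fix a compact interval $J$ of positive length in the interior of $I$. For small $\delta$ and $s\in J$, we have $a_\delta s\in I$ and $2\psi(s)=(b_u-b_v)(a_\delta,a_\delta s)$. The two-constants theorem gives

$$\frac\delta2\exp(-\delta^{-\epsilon})\le|\psi(1/\xi)|\le M(\delta)^\omega,$$

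with $\omega>0$ independent of $\delta$. This is the required bound. ∎

### Proof of Theorem 2

*Part 1.* A line through the origin that meets $\Omega$ is faithful, so $\ell$ has an equation $\lambda a+\mu\tau=1$. Put $g(z)=\lambda z+\mu$. At a point of $\ell\cap\Omega$, the number $z=a/\tau$ satisfies $g(z)=1/\tau>z>1$.

If $|g|\ge1$ on $[0,1]$, then (7) holds with $\beta_0=1/g(0)$ and $1-\beta_1=g(1)/g(0)$. Hence $|g|<1$ somewhere on $[0,1]$. There are two cases.

Suppose first that $g$ takes a value in $(0,1)$ on $[0,1]$. It then does so at two distinct points $\xi$ and $\eta$. For $u=(\xi,g(\eta),0,\dots)$, on $\ell\cap\Omega$,

$$g(z)D_u=\xi g(z)+(z-\xi)g(\eta)=\lambda z(\xi+\eta)+\mu z-\lambda\xi\eta.$$

This is symmetric in $\xi$ and $\eta$, so $u$ is not separated from $(\eta,g(\xi),0,\dots)$.

Otherwise $g\le0$ on $[0,1]$, by continuity. Since $g$ is positive at some $z>1$, we have $\lambda>0$, $g(0)<0$, and $-1<g(1)\le0$. For a history $w=(w_1,w_2,0,\dots)$, we have $b_w=\tau^2Q_w(z)$ on $\ell\cap\Omega$, where

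$$Q_w(z)=g(z)^2-w_1g(z)-w_2(z-w_1).$$

At $(w_1,w_2)=(0,1)$ we have $Q_w(0)>0>Q_w(1)$. We can therefore fix $(w_1,w_2)\in(0,1)^2$ such that $Q_w(z)=(z-\xi)K(z)$, with $\xi\in(0,1)$ and $K$ affine.

The leading coefficient of $Q_w$ does not depend on $w$. The map from $(w_1,w_2)$ to its other two coefficients has Jacobian $\pm(g(w_1)-w_2)\neq0$. Thus, for $\eta\ne\xi$ close to $\xi$, there is a history $w'$ of length two with $Q_{w'}(z)=(z-\eta)K(z)$. By (4), the histories $(\eta,w)$ and $(\xi,w')$ both give the output

$$1-a+\tau^3(z-\xi)(z-\eta)K(z).$$

This proves Part 1.

For the other two parts, let $\ell$ be faithful and write $\tau(a)=\beta_0+\beta_1a$. Since $\ell$ meets $\Omega$, (7) implies $\beta_1<1$. Let $U$ be the convex domain $\{a\in\mathbb C:|a|<1,\ |a-\tau(a)|<1\}$.

*Lemma 2:* If $u\ne v$ belong to $H$, then $\phi(a)=(D_u-D_v)(a,\tau(a))$ is not identically zero on $U$.

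*Proof:* By (5) we may assume $u_1\ne v_1$. For $\xi\in[0,1]$, the line contains the point $(\xi\tau_\xi,\tau_\xi)$, where $\tau_\xi=\beta_0/(1-\beta_1\xi)$. By (7), $|\tau_\xi|\le1$.

Equality holds for at most one $\xi$. Otherwise $\beta_1=0$ and $|\beta_0|=1$, and $\ell$ would miss $\Omega$. Exchanging $u$ and $v$ if necessary, we may assume that $|\tau_\xi|<1$ for $\xi=u_1$. Then $\xi\tau_\xi\in U$, and at this point (4) gives

$$D_u=\xi,\qquad D_v=\xi+(v_1-\xi)\,b_{\sigma v}.$$

It remains to show that $b_{\sigma v}\ne0$ there. The factors $\tau_\xi(\xi-v_i)$ lie in an interval $[-A,B]$ with $A,B\ge0$ and $A+B=|\tau_\xi|<1$. For $m\in[-A,B]$, the map $y\mapsto1+my$ sends $[0,1/(1-B)]$ into $[1-A-B,\,1/(1-B)]$. Every partial sum of $\sum_j\Pi_j^{\sigma v}$ is obtained by applying such maps to zero. Hence $b_{\sigma v}\ge(1-a)(1-|\tau_\xi|)>0$. ∎

*Part 2.* For distinct histories of length at most $T$, the function $\phi$ is a nonzero polynomial of degree at most $T-1$. It cannot vanish at $T$ units. Fewer than $T$ units cannot suffice because, by invariance of domain, there is no continuous injection of $[0,1]^T$ into $\mathbb R^{T-1}$.

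*Part 3, sufficiency.* Suppose that $\sum_S\rho=\infty$ and that $\phi$ vanishes at the $a$-coordinates of $S$. We show that $\phi\equiv0$, so that $u=v$ by Lemma 2.

If these coordinates accumulate at some $a_*<1$, then $0\le\tau(a_*)\le a_*$. Hence $a_*\in U$, and $\phi\equiv0$.

Otherwise they form a sequence $a_k\to1$. Put $\zeta=1-a$. Then $a-\tau(a)=m-(1-\beta_1)\zeta$ with $m\in[0,1]$. On the disk $|\zeta-d|<d$, and for any $c>0$,

$$|1-c\zeta|^2\le1-(c/d-c^2)|\zeta|^2.$$

For small $d>0$, it follows that both $|a|^2$ and $|a-\tau(a)|^2$ are at most $1-|\zeta|^2$ on this disk. (When $m<1$, the second bound is immediate.) By (3), $|\zeta^2\phi|\le4$ there. Since $\sum(1-a_k)=\infty$, Blaschke's theorem gives $\phi\equiv0$.

*Part 3, necessity.* Suppose that the $a$-coordinates satisfy $\sum(1-a_k)<\infty$. Put

$$B(a)=\prod_k\frac{a_k-a}{1-a_ka},\qquad G(a)=(1-a)^2B(a).$$

In the unit disk, $|B'(a)|\le\sum(1-a_k^2)/|1-a_ka|^2$ and $|1-a|\le2|1-a_ka|$. Hence $G'$ is bounded. By Parseval's identity and the Cauchy–Schwarz inequality, the Taylor coefficients of $G$ are absolutely summable.

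Identify a real sequence $z\in\ell^1$ with the series $\sum z_ja^{j-1}$. The $\ell^1$ norm is then submultiplicative. Expanding (2) along the line gives $D_u=u+N(u)$, where

$$N(u)=\sum_{J\subset\mathbb N,\ 2\le|J|<\infty}(-\tau(a))^{|J|-1}\,a^{\max J-|J|}\prod_{i\in J}u_i.$$

Let $c=|\beta_0|+|\beta_1|$. Each partial derivative of $N$ has norm at most $e^{c\|u\|}-1$. Choose $d\in(0,1]$ with $e^{cd}\le3/2$. Then $N$ is Lipschitz with constant $1/2$ on the ball $\|u\|\le d$.

Write $z^\pm$ for the positive and negative parts of $z$, and choose $\eta>0$ with $\eta\|G\|\le d/2$. Since $\|z^+-y^+\|+\|z^--y^-\|=\|z-y\|$, the map

$$z\mapsto\eta G-N(z^+)+N(z^-)$$

is a contraction of that ball into itself. At its fixed point, $z^\pm\in H$ and $D_{z^+}-D_{z^-}=\eta G$ along the line. The function $G$ is nonzero and vanishes at every $a_k$. Thus $z^+\ne z^-$, and $S$ does not separate these two histories. ∎

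### Proof of Theorem 3

Let $a_1,\dots,a_m$ be the distinct values of $a$ in the bank, and let $a_*$ be the least of them. Choose $R>1$ with $(R-1)(a_*^2/2)^m\ge8$.

We consider $m$-tuples $G=(G_1,\dots,G_m)$ of functions of $\tau$ that are analytic near the disk $|\tau|\le R$ and real on the real axis. Let $\|G\|$ be the maximum of all $|G_i|$ on that disk. A function of $(a,\tau)$ is regarded as such a tuple by setting $a=a_i$. We first show that every sufficiently small $G$ has the form $D_u-D_v$ at the points $(a_i,\tau)\in\Omega$.

For $z\in\mathbb R^m$ with maximum norm $|z|\le1$, form the words

$$p(z)=(z_1^+,z_1^-,\dots,z_m^+,z_m^-,1),\qquad q(z)=(z_1^-,z_1^+,\dots,z_m^-,z_m^+,1).$$

Both words have the same product of factors in (2), namely

$$\Lambda_z=(a-\tau)\prod_{k=1}^m a\,(a-\tau|z_k|).$$

The pair $(z_k^+,z_k^-)$ gives $D=z_k^++az_k^-$. Consequently,

$$E_z:=D_{p(z)}-D_{q(z)}=(1-a)\sum_{k=1}^mz_k\prod_{l<k}a\,(a-\tau|z_l|).$$

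It follows that $\|E_z-Vz\|=O(|z|^2)$, where $V_{ik}=(1-a_i)a_i^{2k-2}$. The matrix $V$ is a row-scaled Vandermonde matrix and is invertible.

If $\|G\|$ is below a fixed positive threshold, every $z$ with $|Vz|\le2\|G\|$ satisfies

$$R|z|\le a_*/2,\qquad \|E_z-Vz\|\le\|G\|.$$

The continuous map

$$y\mapsto\big(y_i+G_i(a_i)-E_{V^{-1}y}(a_i,a_i)\big)_{i\le m}$$

therefore sends the cube $|y|\le2\|G\|$ into itself. Brouwer's theorem gives a $z$ with $E_z(a_i,a_i)=G_i(a_i)$ for all $i$, and with $\|E_z\|\le3\|G\|$.

For $a=a_i$, the only zero of $\Lambda_z$ in $|\tau|\le R$ is the simple zero $\tau=a_i$. Moreover, $|\Lambda_z|\ge8$ on the boundary circle. Thus $\widetilde G=(G-E_z)/\Lambda_z$ is again an admissible tuple, and the maximum principle gives $\|\widetilde G\|\le\|G\|/2$.

Iterating this step produces vectors $z^{(0)},z^{(1)},\dots$ and remainders that tend to zero. Let $u$ be the concatenation of the words $p(z^{(n)})$, and let $v$ be that of the words $q(z^{(n)})$. Since $0<\Lambda_z\le1$ on $\Omega$,

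$$D_u-D_v=\sum_{n\ge0}\Lambda_{z^{(0)}}\cdots\Lambda_{z^{(n-1)}}E_{z^{(n)}}=G$$

at every point $(a_i,\tau)\in\Omega$.

Finally, for small $\eta>0$, apply this construction to

$$G=-\frac{\eta(1-a)}{a(a-\tau\eta)}.$$

By (4), the distinct histories $(\eta,0,u)$ and $(0,\eta,v)$ satisfy

$$D_{(\eta,0,u)}-D_{(0,\eta,v)}=\eta(1-a)+a(a-\tau\eta)G=0$$

throughout the bank. By Proposition 1, the bank is not universal. ∎
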